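\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage}
\setlist[itemize]{leftmargin=*,itemsep=0pt}

\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{CLM}{Claim}
\newtheorem{PRO}{Proposition}

\let\phi=\varphi
\let\epsilon=\varepsilon
\newcommand{\STB}{\text{\normalfont stb}}
\newcommand{\PRF}{\text{\normalfont prf}}
\newcommand{\COM}{\text{\normalfont com}}
\newcommand{\SEM}{\text{\normalfont sem}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ard}{\operatorname{ard}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gAND}{\textsc{and}}
\newcommand{\gOR}{\textsc{or}}
\newcommand{\gNOT}{\textsc{not}}
\newcommand{\gCOPY}{\textsc{copy}}

\begin{document}

\title{The Average Repair Distance of Extensions under Random Arrivals
  in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
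\maketitle

\begin{abstract}
\noindent For several semantics, an extension of an argumentation
framework of bounded degree can be repaired efficiently if the repair
distance is small. We ask how large this distance actually is. We let
the $n$ arguments of a framework arrive in uniformly random order and
require a complete, preferred, semi-stable, or stable extension after
every arrival. We determine the expected number of changes per arrival
that the worst framework of a class makes necessary.
\begin{itemize}
\item For general frameworks this number is $\Theta(n)$.
\item For bipartite frameworks it is $\Theta(\sqrt n)$.
\item For forests it is $n^{\gamma\pm o(1)}$, where
  $\gamma=\log_2(\sqrt5-1)\approx 0.306$.
\end{itemize}
All three lower bounds hold for acyclic frameworks of maximum
degree~$3$, even if the order is known in advance. For maximum
degree~$2$ the number drops to $\Theta(\log n)$. For the stable
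semantics we assume that every induced subframework has a stable
extension, as is the case for bipartite and for acyclic frameworks.
\end{abstract}

\section{Introduction}

An argumentation framework in the sense of Dung~\cite{Dung95} records
which arguments of a debate attack which others, and a semantics
singles out the sets of arguments, called extensions, that can be
upheld together. While the debate is going on, the framework grows and
its extensions change. The effect of a single new argument was analysed
by Cayrol et al.~\cite{Cayrol10}, and the subsequent work on such
changes is surveyed by Doutre and Mailly~\cite{DoutreMailly18}.

Kim, Ordyniak, and Szeider~\cite{KOS14} introduced the \textsc{Repair}
problem, where an outdated extension is to be turned into an extension
of the new framework by adding or removing at most $k$ arguments. They
took $k$ as the parameter, on the assumption that it is small. They
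showed that the problem is W[1]-hard, but fixed-parameter tractable on
frameworks of bounded degree under the admissible, complete, and stable
semantics. Decision problems about the distance between extensions have
recently been studied further by Fichte et al.~\cite{Fichte26}.

These results do not tell us whether the distance is in fact small. In
the worst case it is not. If the arguments of a directed path arrive
from last to first, then every arrival changes the status of all
earlier arguments. This example depends on a very special order,
however. When the same $n$ arguments arrive in random order, an arrival
causes only $\Theta(\log n)$ changes on average. It is therefore
natural to ask: \emph{if the arguments of a framework arrive in random
order, how large is the repair distance on average?} We are not aware
of earlier work on this question.

The number of changes needed to maintain a solution has been studied
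for other combinatorial problems, under the name \emph{recourse}.
Censor-Hillel et al.~\cite{CHK16} maintain a maximal independent set
with constant expected recourse. These sets are the stable extensions
of symmetric frameworks without self-attacks. Closest to our model is
the work of Bernstein and Dudeja~\cite{BernsteinDudeja20}, who showed
that maximum matchings can require nearly quadratic total recourse when
edges arrive in random order. A related measure is the average
sensitivity of Varma and Yoshida~\cite{VarmaYoshida21}.

\paragraph{New Contribution}
We define the \emph{average repair distance} of a framework as the
expected number of changes per arrival that cannot be avoided when the
arguments arrive in random order. We determine how fast it can grow
under the complete, preferred, semi-stable, and stable semantics. (For
the stable semantics the required extensions have to exist.)
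\begin{itemize}
\item For \emph{general} frameworks the largest average repair distance
  is $\Theta(n)$.

  This already holds for acyclic frameworks of maximum degree~$3$.
  Hence, within the class where \textsc{Repair} is fixed-parameter
  tractable, a constant expected fraction of all arrivals can each
  force a constant fraction of all arguments to change.

\item For \emph{bipartite} frameworks it is $\Theta(\sqrt n)$.

  These frameworks model debates between two parties that attack only
  each other. A polynomial-time rule that does not know future arrivals
  maintains a stable extension with at most $\frac\pi2\sqrt n$ expected
  changes per arrival. The bound is fragile: the frameworks for the
  linear lower bound become bipartite when $O(\log^4 n)$ attacks are
  deleted.

\item For \emph{forests} it is $n^{\gamma\pm o(1)}$, where
  $\gamma=\log_2(\sqrt5-1)\approx0.306$.

  Thus even trees of maximum degree~$3$ can require polynomially many
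  changes per arrival. Here we determine the exponent, but not the
  factors of lower order.
\end{itemize}
Figure~\ref{fig:results} gives an overview, which includes the case of
maximum degree~$2$.

The upper bounds come from relating the repair distance to the total
influence of Boolean functions, for which we can use a standard
estimate~\cite{ODonnell14} and an inequality of
Boppana~\cite{Boppana89}. The number $1/\gamma\approx3.27$ is known
from the work of Valiant~\cite{Valiant84} and Boppana on amplification
by formulas. Most of our effort goes into the lower bounds, where two
difficulties arise. First, any argument of a gadget may be among those
that have not yet arrived. Second, the framework has to stay sensitive
to single arrivals while the proportion of present arguments is
changing. For general and bipartite frameworks we overcome them with a
fault-tolerant counter of linear size. For trees we construct small
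subtrees that follow a moving, unstable fixed point with high
precision.

\begin{figure}
  \begin{center}
    \begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{\qquad}l@{}}
      \toprule
      frameworks & degree $\le 2$ & degree $\le 3$ & any degree\\
      \midrule
      general   & $\Theta(\log n)$ & $\Theta(n)$ & $\Theta(n)$\\
      bipartite & $\Theta(\log n)$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
      forests   & $\Theta(\log n)$ & $n^{\gamma\pm o(1)}$ & $n^{\gamma\pm o(1)}$\\
      \bottomrule
    \end{tabular}
  \end{center}
  \caption{The largest average repair distance of a framework with at
    most $n$ arguments, under each of the semantics \COM, \PRF, \SEM,
    and \STB. For \STB{} every induced subframework is assumed to have
    a stable extension.}
  \label{fig:results}
\end{figure}

\section{Preliminaries}

An \emph{argumentation framework} (AF) $F=(X,A)$ consists of a finite
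set $X$ of \emph{arguments} and a set $A\subseteq X\times X$ of
\emph{attacks}. We write $x\to y$ for the attack $(x,y)$, and $F[S]$
for the AF induced by $S\subseteq X$. The \emph{underlying graph} of
$F$ is the simple graph on $X$ in which two distinct arguments are
adjacent if at least one of them attacks the other. Degrees refer to
this graph. We call $F$ \emph{bipartite}, a \emph{forest}, or a
\emph{tree} if $F$ has no self-attacks and its underlying graph has the
respective property. Mutual attacks are allowed in all three cases. We
call $F$ \emph{acyclic} if it has no directed cycle. The size of the
symmetric difference of two sets $E$ and $E'$ is denoted by
$\dist(E,E')$.

A set $E\subseteq X$ is \emph{conflict-free} if $F[E]$ has no attacks.
It \emph{defends} $x$ if every attacker of $x$ is attacked by a member
of $E$. It is \emph{admissible} if it is conflict-free and defends all
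its members. The \emph{range} of $E$ consists of $E$ and the arguments
attacked by members of $E$. An admissible set is
\begin{itemize}
\item \emph{complete} (\COM) if it contains all arguments that it
  defends;
\item \emph{preferred} (\PRF) if it is inclusion-maximal among the
  admissible sets;
\item \emph{semi-stable} (\SEM) if its range is inclusion-maximal among
  the ranges of admissible sets;
\item \emph{stable} (\STB) if its range is $X$.
\end{itemize}
Throughout the paper $\sigma$ is any of these four semantics, and
$\sigma(F)$ is the family of $\sigma$-extensions of $F$. A
conflict-free set with range $X$ is an extension under all four
semantics. An acyclic AF has exactly one complete extension, which is
stable~\cite{Dung95}. So for acyclic AFs the four semantics coincide.

\paragraph{Influence of Boolean Functions}
For $p\in[0,1]$ let $S_p$ be the random subset of $X$ that contains
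each element independently with probability $p$. Let
$f\colon 2^X\to\{0,1\}$. An element $y$ is \emph{pivotal} for $f$ at
$S$ if $f(S\cup\{y\})\ne f(S\setminus\{y\})$. The \emph{total
influence} of $f$ is
\[
  \Inf_p(f):=\sum_{y\in X}\Pr[\,y\text{ is pivotal for $f$ at }S_p\,].
\]
We call $f$ \emph{unate} if for each $y$ it is either non-decreasing or
non-increasing under the addition of $y$. More on these notions can be
found in O'Donnell's book~\cite{ODonnell14}.

\section{Repair Distance for Dynamic Argumentation}

Let $F=(X,A)$ be an AF with $n\ge1$ arguments, let $x_1,\dots,x_n$ be
an ordering of $X$, and put $X_i:=\{x_1,\dots,x_i\}$. A
\emph{$\sigma$-history} for this ordering is a sequence
$E_0=\emptyset,E_1,\dots,E_n$ with $E_i\in\sigma(F[X_i])$. Its
\emph{cost} is $\sum_{i=1}^n\dist(E_{i-1},E_i)$. Thus $E_i$ is a repair
of $E_{i-1}$ after the arrival of $x_i$. The \emph{average repair
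distance} of $F$ is
\[
  \ard_\sigma(F):=\frac1n\,
  \Ex[\,\text{minimum cost of a $\sigma$-history}\,],
\]
where the ordering is chosen uniformly at random. The minimum is taken
with knowledge of the whole ordering, so a lower bound on
$\ard_\sigma(F)$ applies to every repair strategy. For $\sigma=\STB$ we
consider only AFs $F$ for which every $F[S]$ has a stable extension. We
leave out the admissible semantics, where the empty set never needs to
be repaired.

A \emph{selector} is a map that assigns an extension
$E(S)\in\sigma(F[S])$ to every $S\subseteq X$. We call the arguments in
$S$ \emph{present} and those in $E(S)$ \emph{accepted}. We put
$f_x(S):=1$ if $x$ is accepted and $f_x(S):=0$ otherwise. An acyclic AF
has only one selector, and it is determined by the rule
\begin{equation}\label{eq:rule}
  \text{$x$ is accepted if and only if $x$ is present and no attacker
  of $x$ is accepted.}
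\end{equation}
All our bounds are obtained through the following lemma.

\begin{LEM}\label{lem:average}
  Every selector satisfies
  \[
    \ard_\sigma(F)\le\frac1n\sum_{x\in X}\int_0^1\Inf_p(f_x)\,dp .
  \]
  If $F$ is acyclic, then equality holds.
\end{LEM}
\begin{proof}
  We generate the ordering from independent arrival times that are
  uniform in $[0,1]$. Given that $y$ arrives at time $p$, the set of
  earlier arguments is distributed as $S_p\setminus\{y\}$. Hence the
  arrival of $y$ changes $f_x$ with probability
  $\int_0^1\Pr[\,y\text{ is pivotal for $f_x$ at }S_p\,]\,dp$. Summing
  over $x$ and $y$ gives the expected cost of the history
  $E(X_0),\dots,E(X_n)$. If $F$ is acyclic, there is no other history.
\end{proof}

\section{Lower Bounds}

All AFs in this section are acyclic, so acceptance is governed by
rule~\eqref{eq:rule} for each of the four semantics. We begin with
general and bipartite AFs, which we treat with a single construction.

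\begin{THE}\label{the:lower}
  Let $\sigma\in\{\COM,\PRF,\SEM,\STB\}$. For every sufficiently large
  $n$ there are acyclic AFs $F_1$ and $F_2$ with at most $n$ arguments
  and maximum degree at most $3$ such that
  \begin{itemize}
  \item $F_1$ is bipartite and $\ard_\sigma(F_1)=\Omega(\sqrt n)$;
  \item $F_2$ can be made bipartite by deleting $O(\log^4n)$ attacks,
    and $\ard_\sigma(F_2)=\Omega(n)$.
  \end{itemize}
\end{THE}

We describe the two AFs as circuits. A \emph{circuit} is an acyclic
network of \gAND{} and \gOR{} gates (two inputs, one output), \gNOT{}
gates, and \gCOPY{} gates (one input, two outputs), in which every wire
is read by at most one gate. To turn a circuit into an AF, we take one
argument for every wire. For a gate with inputs $a$ (and $b$) and
outputs $c$ (and $d$) we add the following attacks, where primed
letters are new arguments:
\begin{center}
  \begin{tabular}{@{}ll@{\qquad\qquad}ll@{}}
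    \gAND: & $a\to a'\to c$, \ $b\to b'\to c$; &
    \gNOT: & $a\to c$;\\
    \gOR: & $a\to c'\to c$, \ $b\to c'$; &
    \gCOPY: & $a\to a'\to c$, \ $a'\to d$.
  \end{tabular}
\end{center}
This AF is acyclic and has maximum degree at most $3$. A wire carries
the bit $1$ if its argument is accepted, and $0$ otherwise. In
particular, an input wire of the circuit carries $1$ exactly if it is
present. A gate is \emph{intact} if its outputs and its primed
arguments are present. By~\eqref{eq:rule}, an intact gate computes its
function correctly. At $S_p$ each gate is intact with probability at
least $1-3(1-p)$, independently of all other gates and of the inputs of
the circuit.

A \emph{signing} of a circuit gives each wire a sign $+$ or $-$ such
that the two wires of a \gNOT{} gate have opposite signs and the wires
of any other gate have equal signs. If there is a signing, then the AF
is bipartite, because we can give each primed argument the sign
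opposite to that of its neighbours.

We protect gates against missing arguments by von Neumann's
multiplexing~\cite{vonNeumann56}, applied recursively as in threshold
theorems for fault-tolerant computation (see,
e.g.,~\cite{AharonovBenOr08}). We give the details because we need a
version that also copes with corrupted inputs. A \emph{word of level
$0$} is a bit and \emph{represents} itself. A \emph{word of level
$\ell\ge1$} consists of five words of level $\ell-1$, and it represents
the bit $b$ if at least four of them do. A word need not represent any
bit.

A \emph{vote} is a circuit without \gNOT{} gates that has five inputs
and five outputs. It makes five copies of each input, using a separate
tree of \gCOPY{} gates for each. It then computes every output, by a
separate subcircuit, as the majority of one copy of each input. For a
gate $g$ we define its \emph{gadget} $g^{(\ell)}$ of level $\ell$ as
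follows.
\begin{itemize}
\item The gadget $g^{(0)}$ is $g$.
\item The gadget $g^{(1)}$ has five wires for each input and each
  output of $g$. It sends every input word through two successive
  votes, and then applies five copies of $g$, one in each position.
\item For $\ell\ge2$, the gadget $g^{(\ell)}$ arises from $g^{(1)}$ by
  replacing every gate with its gadget of level $\ell-1$ and every wire
  with $5^{\ell-1}$ wires.
\end{itemize}
A gadget of level $\ell\ge1$ is \emph{intact} if at most one of its
gadgets of level $\ell-1$ is not intact. Let $s$ be the largest number
of gates in a gadget of level $1$. Then $g^{(\ell)}$ has at most
$s^\ell$ gates.

\begin{LEM}\label{lem:gadget}
  At $S_p$ the gadget $g^{(\ell)}$ fails to be intact with probability
  at most $(3s^2(1-p))^{2^\ell}$. If it is intact, then for arbitrary
  input words one can assign a bit to each of them, called its
  \emph{reading}, such that
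  \begin{itemize}
  \item an input word that represents $b$ has the reading $b$, and
  \item the output words represent the outputs of $g$ on the readings.
  \end{itemize}
\end{LEM}
\begin{proof}
  Let $\epsilon_\ell$ be the largest probability that a gadget of level
  $\ell$ is not intact. By independence,
  $s^2\epsilon_\ell\le(s^2\epsilon_{\ell-1})^2$, and the first statement
  follows. The second statement is trivial for $\ell=0$. For
  $\ell\ge1$ we use the following claim.

  \begin{CLM}\label{clm:one}
    Suppose that the wires of $g^{(1)}$ carry bits such that all gates
    compute correctly, except possibly one marked gate. Then there are
    readings of the input words, equal to the represented bits where
    these exist, such that at least four of the five final copies of $g$
    are unmarked and receive the readings as their inputs.
  \end{CLM}
  In a vote without the marked gate, all outputs equal the majority of
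  the inputs. Now consider a vote that contains the marked gate and has
  at least four inputs equal to $b$. If the marked gate lies in a tree
  of \gCOPY{} gates, then every majority subcircuit still receives $b$
  at least three times. Otherwise only one majority subcircuit is
  affected. In both cases at least four outputs equal $b$.

  Fix an input word. If its second vote does not contain the marked
  gate, then the five outputs of this vote agree. If it does, then the
  five outputs of the first vote agree, and so at least four outputs of
  the second vote agree. We take the common value as the reading. By
  the previous paragraph it is $b$ if the word represents $b$. The
  marked gate lies in at most one second vote or final copy of $g$, so
  it spoils at most one of the five positions. This proves the claim.

  Now let $g^{(\ell)}$ be intact, and assume the second statement for
  level $\ell-1$. Each wire of $g^{(1)}$ corresponds to a word of level
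  $\ell-1$, and we assign a bit to it. If the word is read by an intact
  gadget of level $\ell-1$, we take its reading. Otherwise we take the
  bit that it represents, or $0$ if there is none. Every word that
  represents a bit is assigned that bit. Hence, by induction, the
  assigned bits satisfy the hypothesis of Claim~\ref{clm:one}, where we
  mark the gadget that is not intact, if there is one. We use the
  readings provided by the claim. If an input word of $g^{(\ell)}$
  represents $b$, then at least four of its subwords are assigned $b$,
  so its reading is $b$. At least four final gadgets are intact and
  receive the readings, so their output words represent the correct
  bits. Therefore the output words of $g^{(\ell)}$ do so as well.
\end{proof}

Let $\Gamma$ be a circuit in which every output is the output of a
gate, and let $|\ell-\ell'|\le1$. We define the \emph{module}
$\Gamma[\ell,\ell']$, which reads words of level $\ell$ and writes
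words of level $\ell'$. If $\ell'=\ell+1$, we first extend $\Gamma$ by
making five copies of each output. If $\ell'=\ell-1$, we first replace
each input by the majority of five inputs, computed without \gNOT{}
gates. In all cases we then replace every gate by its gadget of level
$\min(\ell,\ell')$. The module is \emph{intact} if all these gadgets
are. By Lemma~\ref{lem:gadget}, the output words of an intact module
always represent bits. If its input words represent bits too, then the
represented output is the value of $\Gamma$ on the represented input.

We can now give the construction. Fix a large integer $h$, and for
$0\le j\le h$ put
\[
  \ell_j:=\lceil\log_2(j+1)\rceil,\qquad
  w_j:=\min\bigl(2^j,\,2^{4+\lceil 2j/3\rceil}\bigr).
\]
For $j\ge1$ the number $w_j$ is even and at most $2w_{j-1}$. The
circuit has three parts.
\begin{itemize}
\item The \emph{counter} is arranged as a complete binary tree of
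  height $h$. Its $2^h$ leaves are the input wires, which we call
  \emph{sources}. A node of height $j\ge1$ is the module
  $\Gamma_j[\ell_{j-1},\ell_j]$. The circuit $\Gamma_j$ receives
  $w_{j-1}$ bits from each child, negates those of the second child,
  sorts all $2w_{j-1}$ bits into non-increasing order, and outputs the
  middle $w_j$ bits. A comparator can be built from two \gCOPY{} gates,
  an \gAND{} gate, and an \gOR{} gate. So with Batcher's network, which
  sorts $w$ inputs with $O(w\log^2w)$ comparators~\cite{Batcher68}, the
  circuit $\Gamma_j$ has $O(j^22^{2j/3})$ gates.

\item The \emph{verdict} is a word of level $\ell_h$. In $F_1$ it is
  the $i$-th output word of the root of the counter, where $i$ will be
  chosen later. In $F_2$ it is the output of a module
  $\Pi[\ell_h,\ell_h]$ that reads all output words of the root. We
  assign height $h$ to this module. The circuit $\Pi$ computes the
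  parity of a sorted string with few negations, following an idea of
  Markov~\cite{Markov58}. As long as the string $b_1\ge\dots\ge b_{2k}$
  has more than two bits, $\Pi$ replaces it by the string of the $k$
  bits $(b_t\wedge\neg b_k)\vee b_{k+t}$, $1\le t\le k$. The new string
  is sorted, and the number of ones drops by $0$ or by the even number
  $k$. Finally $\Pi$ outputs $b_1\wedge\neg b_2$. It has $O(w_h)$ gates,
  at most $h$ of which are \gNOT{} gates.

\item The \emph{broadcast} is arranged as another complete binary tree
  of height $h$, whose root reads the verdict. A node of height
  $j\ge1$ is the module $\gCOPY[\ell_j,\ell_{j-1}]$ and passes one word
  to each child. The $2^h$ leaves are single wires, which we call
  \emph{listeners}.
\end{itemize}
A module of height $j$ consists of $O(j^22^{2j/3})$ gadgets with
$j^{O(1)}$ gates each, up to a constant factor. The number of arguments
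is therefore
$O\bigl(2^h+\sum_{j\ge1} 2^{h-j}2^{2j/3}j^{O(1)}\bigr)=O(2^h)$.
Moreover, such a module has $O(2^j)$ gadgets, and their level $\ell$
satisfies $2^\ell\ge j$. By Lemma~\ref{lem:gadget} there is a constant
$\epsilon>0$, independent of $h$, such that for all $p\ge1-\epsilon$
\begin{equation}\label{eq:fail}
  \Pr[\,\text{a given module of height $j$ is not intact}\,]
  \le\frac{16^{-j}}{100}.
\end{equation}
We regard sources as intact, whether or not they are present.

The next lemma says that the counter notices a single source with
constant probability, although it discards most of its bits. The reason
is that it subtracts two identically distributed numbers at every node.
This keeps the result near $0$ for all $p\ge1-\epsilon$ simultaneously.

\begin{LEM}\label{lem:counter}
  Let $p\ge1-\epsilon$ and let $y$ be a source. With probability at
  least $1/2$, the outputs of the counter at $S_p\cup\{y\}$ and at
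  $S_p\setminus\{y\}$ represent sorted strings that differ in exactly
  one position $i$, and this position satisfies
  $|i-w_h/2|\le2^{h/2+1}+1$.
\end{LEM}
\begin{proof}
  Let $v$ be a node of the counter of height $j$. If $v$ is intact, let
  $Y_v$ be the number of ones represented by its output, minus $w_j/2$.
  Otherwise let $Y_v:=0$. In both cases $|Y_v|\le2^{j-1}$. If $v$ has
  first child $v'$ and second child $v''$, let $Z_v$ be the integer
  $Y_{v'}-Y_{v''}$. Suppose that $v$, $v'$, and $v''$ are intact. Then
  the string sorted at $v$ contains $w_{j-1}+Z_v$ ones, and so
  \begin{equation}\label{eq:clip}
    \text{$Y_v$ is the point of $[-w_j/2,\,w_j/2]$ that is closest to $Z_v$.}
  \end{equation}

  \begin{CLM}\label{clm:moment}
    If $v$ has height $j$, then $\Ex[Y_v^2]\le2^{j-1}-1/4$. If $j\ge1$,
    then also $\Ex[Z_v^2]\le2^{j-1}-1/2$.
  \end{CLM}
  For $j=0$ we have $Y_v=\pm1/2$. Let $j\ge1$. The variables $Y_{v'}$
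  and $Y_{v''}$ are independent and identically distributed. By
  induction,
  $\Ex[Z_v^2]=2\operatorname{Var}(Y_{v'})\le2^{j-1}-1/2$.
  By~\eqref{eq:clip} we have $|Y_v|\le|Z_v|$ unless one of the three
  nodes is not intact. By~\eqref{eq:fail}, this exception contributes at
  most $4^{j-1}\cdot3\cdot16^{-(j-1)}/100\le1/4$ to $\Ex[Y_v^2]$. This
  proves the claim.

  Let $y=v_0,v_1,\dots,v_h$ be the path from $y$ to the root. Consider
  the following conditions at $S_p$.
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item The nodes $v_1,\dots,v_h$ and their children are intact.
  \item We have $|Z_{v_j}|\le w_j/2-1$ for every $j$ with $w_j<2^j$.
  \item We have $|Y_{v_h}|\le2^{h/2+1}$.
  \end{enumerate}
  By~\eqref{eq:fail}, condition~(i) fails with probability less than
  $1/100$. By Claim~\ref{clm:moment} and Markov's inequality,
  condition~(ii) fails with probability at most
  $\sum_{j\ge1}2^j/(2^{3+2j/3})^2<1/16$, and condition~(iii) fails with
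  probability at most $1/8$. So all three hold with probability at least
  $1/2$.

  Assume that they hold, and toggle the presence of $y$. This affects
  neither the intactness of any module nor the outputs of the nodes off
  the path. It changes $Y_{v_0}$ by exactly $1$. If $Y_{v_{j-1}}$
  changes by exactly $1$, then so does $Z_{v_j}$. Both values of
  $Z_{v_j}$ lie in $[-w_j/2,w_j/2]$. This follows from~(ii) if
  $w_j<2^j$, and from $|Z_{v_j}|\le2^{j-1}$ otherwise.
  By~\eqref{eq:clip}, $Y_{v_j}$ changes by exactly $1$ as well.
  Consequently the two sorted strings at the root differ in exactly one
  position, and~(iii) gives the bound on this position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
  We take the largest $h$ for which the AFs have at most $n$ arguments,
  so that $2^h=\Theta(n)$. Let $x$ be a listener and let
  $p\ge1-\epsilon$. By~\eqref{eq:fail}, with probability at least $1/2$
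  all modules between the root of the counter and $x$ are intact. This
  event is independent of the counter. If it occurs and the output of
  the counter represents a sorted string, then $f_x$ is the $i$-th bit
  of this string in $F_1$, and its parity in $F_2$.

  In $F_2$, Lemma~\ref{lem:counter} now shows that each of the $2^h$
  sources is pivotal for $f_x$ with probability at least $1/4$. There
  are $2^h$ listeners, so Lemma~\ref{lem:average} gives
  $\ard_\sigma(F_2)\ge\epsilon4^h/(4n)=\Omega(n)$.

  For $F_1$ let $P_i(y,p)$ be the probability that the event of
  Lemma~\ref{lem:counter} occurs with position $i$. Then
  $\sum_i\sum_y\int_{1-\epsilon}^1P_i(y,p)\,dp\ge\epsilon2^{h-1}$, and
  only $O(2^{h/2})$ positions contribute to this sum. We choose a
  position $i$ whose contribution is $\Omega(2^{h/2})$. Then
  $\int_0^1\Inf_p(f_x)\,dp=\Omega(2^{h/2})$ for every listener $x$, and
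  Lemma~\ref{lem:average} gives $\ard_\sigma(F_1)=\Omega(\sqrt n)$.

  It remains to find a signing for $F_1$. We first ignore the
  replacement of circuits by modules. We give the sign $+$ to the
  broadcast and to the sorting network at the root of the counter. Going
  down the counter, we give the sorting network (or source) of a first
  child the sign of the network of its parent, and that of a second
  child the opposite sign. This is a signing. Votes and the circuits
  that change levels contain no \gNOT{} gates, so by induction on the
  level the signing extends to the modules. Thus $F_1$ is bipartite. In
  $F_2$ we also give the sign $+$ to all wires of $\Pi[\ell_h,\ell_h]$.
  Then only the \gNOT{} gates of this module violate the signing. There
  are at most $h5^{\ell_h}=O(h^4)$ of them, and each consists of one
  attack.
\end{proof}

\bigskip\noindent
Votes create cycles in the underlying graph, so this kind of protection
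is not available in forests. Nevertheless, the average repair distance
of a tree can be polynomial.

\begin{THE}\label{the:tree-lower}
  Let $\sigma\in\{\COM,\PRF,\SEM,\STB\}$, let
  $\gamma=\log_2(\sqrt5-1)$, and let $\eta>0$ be fixed. For every
  sufficiently large $n$ there is an acyclic tree $F$ with at most $n$
  arguments and maximum degree at most $3$ such that
  $\ard_\sigma(F)=\Omega(n^{\gamma-\eta})$.
\end{THE}

An \emph{in-tree} is a rooted tree in which all attacks point towards
the root and every argument has at most two attackers. For an in-tree
$T$ let $u_T(p)$ be the probability that its root is not accepted at
$S_p$. If the attackers of the root are the roots of the subtrees
$T_1,\dots,T_d$, where $0\le d\le 2$, then~\eqref{eq:rule} gives
\begin{equation}\label{eq:rec}
  u_T=1-p\,u_{T_1}\cdots u_{T_d}.
\end{equation}
A complete binary in-tree thus iterates the map $u\mapsto1-pu^2$. The
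positive fixed point of this map and the absolute value of its slope at
that point are
\[
  u^*(p)=\frac{2}{1+\sqrt{1+4p}}\qquad\text{and}\qquad
  \lambda(p)=2p\,u^*(p)=\sqrt{1+4p}-1 .
\]
For $p=1$ this is Valiant's amplifier~\cite{Valiant84}, with fixed
point $\psi:=(\sqrt5-1)/2$ and $\lambda(1)=2^\gamma$. If the iteration
starts at $u^*(p)$, then every level multiplies the total influence by
at least $\lambda(p)$. However, for $p$ near $1$ the fixed point is
unstable, and it moves as further arguments arrive. We therefore need
small in-trees that follow $u^*(p)$ very closely on a comparatively
long interval.

\begin{LEM}\label{lem:tune}
  For every integer $r\ge1$ and every sufficiently large even $m$ there
  is a constant $C$ with the following property. For every $L\ge1$ there
  is an in-tree $T$ with at most $CL$ arguments such that
  \[
    |u_T(p)-u^*(p)|\le
    C\Bigl(|z|^{r+1}+\bigl(1-\tfrac1{2m}\bigr)^L\Bigr)
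    \qquad\text{whenever } p=1-\frac{1+z}{m}\text{ and }|z|\le\frac12 .
  \]
\end{LEM}
\begin{proof}
  We regard $p=1-(1+z)/m$, and with it $u_T$ and $u^*$, as functions of
  $z$. The \emph{jet} of a smooth function is its Taylor polynomial of
  order $r$ at $z=0$. Jets form the algebra
  $J=\mathbb R[z]/(z^{r+1})$, in which every jet with non-zero constant
  term is invertible. We equip $J$ with the submultiplicative norm
  $\|\cdot\|$ that sums the absolute values of the coefficients.

  We call $a\in J$ \emph{attainable} if there are in-trees $T_m$, one
  for each even $m$, such that the jet of $u_{T_m}$ tends to $a$ as
  $m\to\infty$. The jet of $p$ tends to $1$. So if $a$ and $b$ are
  attainable, then by~\eqref{eq:rec} so are $1-a$ and $1-ab$, and hence
  also $ab$. For the directed path $T$ with an even number $m$ of
  arguments, \eqref{eq:rec} gives $u_T=(1+p^{m+1})/(1+p)$. Therefore the
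  jet of $q:=(1+e^{-1-z})/2$ is attainable. Note that
  $1/2<q(0)<1$ and $q'(0)\ne0$.

  The following claim is a version for jets of the known fact that
  products and complements suffice for uniform approximation
  (see~\cite{Jewett63}).

  \begin{CLM}\label{clm:dense}
    Every $a\in J$ with $0<a(0)<1$ is a limit of attainable jets.
  \end{CLM}
  Since $q'(0)\ne0$, there is a smooth positive function $\phi$ on
  $[0,1]$ with $\phi(q(z))=-\ln a(z)$ near $z=0$. For a large integer
  $N$ and $0\le i\le N$ we put
  \[
    M_i:=q^i(1-q)^{N-i},\qquad
    c_i:=\Bigl\lfloor\binom Ni\phi(i/N)\Bigr\rfloor,\qquad
    a_N:=\prod_{i=0}^N(1-M_i)^{c_i},
  \]
  where we compute in $J$. The jet $a_N$ is attainable. The Bernstein
  polynomials of a smooth function converge to it uniformly together
  with every derivative~\cite{Lorentz53}. Hence
  $B_N:=\sum_i\binom Ni\phi(i/N)M_i$ tends to $-\ln a$ in $J$.

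  The jet $M_i/M_i(0)$ is a product of $N$ factors $1+b$, where $b(0)=0$
  and $\|b\|=O(1)$. A product of more than $r$ such jets $b$ vanishes,
  and so $\|M_i\|=O(N^r)M_i(0)$. We also have $M_i(0)\le q(0)^N$ and
  $\sum_ic_iM_i(0)\le\max\phi$. Since
  $\|\ln(1-M)+M\|\le\|M\|^2$ whenever $\|M\|\le1/2$, we obtain for large
  $N$ that
  \[
    \|\ln a_N+B_N\|\le\sum_{i=0}^N\bigl(c_i\|M_i\|^2+\|M_i\|\bigr)
    =O\bigl(N^{2r+1}q(0)^N\bigr).
  \]
  The right-hand side tends to $0$, so $a_N$ tends to $a$. This proves
  the claim.

  Let $K\subseteq J$ be the closed ball of radius $1/100$ around the
  constant $\psi$.

  \begin{CLM}\label{clm:menu}
    For every sufficiently large even $m$, the jet of $u^*$ lies in $K$,
    and there is a finite set $\mathcal T$ of in-trees such that for
    every $t\in K$ some $T\in\mathcal T$ satisfies $(1-t)/(p\,u_T)\in K$.
  \end{CLM}
  The first statement holds because the jet of $u^*$ tends to $\psi$ as
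  $m\to\infty$. For $t\in K$ the constant term of $(1-t)/\psi$ lies
  strictly between $0$ and $1$. By Claim~\ref{clm:dense} there is an
  invertible attainable jet $a$ with $\|(1-t)/a-\psi\|<1/200$. The same
  $a$ works in a neighbourhood of $t$. As $K$ is compact, finitely many
  jets $a$ suffice for all $t\in K$. For each of them we put the
  corresponding in-tree $T_m$ into $\mathcal T$. As $m\to\infty$, the
  jet $(1-t)/(p\,u_{T_m})$ tends to $(1-t)/a$ uniformly for $t\in K$.
  This proves the claim.

  We now fix such an $m$. Let $t_0\in K$ be the jet of $u^*$. For
  $0\le i<L$ we use Claim~\ref{clm:menu} to choose $T_i\in\mathcal T$
  such that $t_{i+1}:=(1-t_i)/(p\,u_{T_i})$ lies in $K$. From now on we
  read each $t_i$ as an ordinary polynomial of degree at most $r$. The
  polynomial $t_i-(1-p\,u_{T_i}t_{i+1})$ is divisible by $z^{r+1}$. Its
  degree and coefficients are bounded independently of $i$ and $L$,
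  because $\mathcal T$ is finite and $K$ is bounded. So there is a
  constant $C_1$ such that its absolute value is at most
  $C_1|z|^{r+1}$ for $|z|\le1/2$.

  Let $R_L$ be a single argument. For $i<L$ let $R_i$ be the in-tree
  whose root is attacked by the root of $R_{i+1}$ and by the root of a
  new copy of $T_i$. Let $|z|\le1/2$ and put $e_i:=|u_{R_i}-t_i|$. We
  have $0\le p\,u_{T_i}\le1-1/(2m)$, so~\eqref{eq:rec} gives
  \[
    e_i\le C_1|z|^{r+1}+\bigl(1-\tfrac1{2m}\bigr)e_{i+1}.
  \]
  Since $e_L\le2$, it follows that
  $e_0\le2mC_1|z|^{r+1}+2(1-\frac1{2m})^L$. By Taylor's theorem,
  $|t_0-u^*|=O(|z|^{r+1})$. The in-tree $R_0$ has $O(L)$ arguments, so
  $T:=R_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:tree-lower}]
  We choose first $r$ and then $m$ so large that Lemma~\ref{lem:tune}
  applies and that $p_0:=1-2/m$ satisfies $u^*(p_0)\le0.7$ and
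  \begin{equation}\label{eq:choice}
    4^{-1/(r+1)}\,p_0\,\lambda(p_0)\ge2^{\gamma-\eta/2}.
  \end{equation}
  This is possible because $u^*(1)<0.7$ and $\lambda(1)=2^\gamma$.
  Implicit constants below may depend on $r$ and $m$. For a large
  integer $h$, let $I$ be the interval of all $p=1-(1+z)/m$ with
  $|z|\le4^{-h/(r+1)}$. It is contained in $[p_0,1]$. By
  Lemma~\ref{lem:tune} with $L=O(h)$, there is an in-tree $W_0$ with
  $O(h)$ arguments such that $|u_{W_0}-u^*|=O(4^{-h})$ on $I$.

  For $j<h$ let $W_{j+1}$ be the in-tree whose root is attacked by the
  roots of two copies of $W_j$. The map $u\mapsto1-pu^2$ at most doubles
  distances in $[0,1]$. Hence $|u_{W_j}-u^*|=O(2^{-h})$ on $I$ for all
  $j\le h$.

  Let $p\in I$, and let $g_j$ be the function $f_x$ for the root $x$ of
  $W_j$. The root of $W_0$ is pivotal for $g_0$ whenever it is accepted.
  So $\Inf_p(g_0)\ge1-u_{W_0}\ge1/4$ for large $h$. An argument that is
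  pivotal for the root of one copy of $W_j$ is pivotal for $g_{j+1}$ if
  the root of $W_{j+1}$ is present and the root of the other copy is not
  accepted. These three events are independent, and therefore
  \[
    \Inf_p(g_{j+1})\ge2p\,u_{W_j}\Inf_p(g_j)
    \ge\bigl(\lambda(p_0)-O(2^{-h})\bigr)\Inf_p(g_j).
  \]
  It follows that $\Inf_p(g_h)=\Omega(\lambda(p_0)^h)$.

  To obtain $F$, we take a complete binary tree of height $h$ whose
  attacks point away from its root, and we let the root of $W_h$ attack
  this root. Then $F$ is an acyclic tree of maximum degree $3$ with
  $O(h2^h)$ arguments. Let $x$ be one of the $2^h$ leaves of the new
  tree. If all $h+1$ new arguments on the path to $x$ are present, then
  $f_x$ equals $g_h$ or its negation, depending only on the parity of
  $h$. Thus $\Inf_p(f_x)\ge p_0^{h+1}\Inf_p(g_h)$ for $p\in I$. The
  interval $I$ has length $\Omega(4^{-h/(r+1)})$. So
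  Lemma~\ref{lem:average} and~\eqref{eq:choice} give
  $\ard_\sigma(F)=\Omega(2^{(\gamma-\eta/2)h}/h)$. We can choose $h$
  with $2^h=\Theta(n/\log n)$ such that $F$ has at most $n$ arguments,
  and the theorem follows.
\end{proof}

\section{Upper Bounds}

No arrival causes more than $n$ changes, so the linear bound of
Theorem~\ref{the:lower} is tight. In this section we show that the
bound for bipartite AFs is tight as well, and that the exponent in
Theorem~\ref{the:tree-lower} cannot be improved. In both cases we use a
selector that returns stable extensions and therefore serves all four
semantics.

\begin{THE}\label{the:bip-upper}
  Let $\sigma\in\{\COM,\PRF,\SEM,\STB\}$ and let $F$ be a bipartite AF
  with $n$ arguments. Then $\ard_\sigma(F)\le\frac\pi2\sqrt n$. The
  bound is achieved by a selector that computes $E(S)$ in polynomial
  time from $F[S]$ and the restriction to $S$ of a fixed bipartition of
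  $F$.
\end{THE}
\begin{proof}
  Let $X=P\cup Q$ be the bipartition. We always resolve the debate in
  favour of $P$. Subsets of $P$ are conflict-free, so the union $D(S)$
  of all subsets of $S\cap P$ that are admissible in $F[S]$ is itself
  admissible. As in Dunne's algorithm for bipartite AFs~\cite{Dunne07},
  it can be computed by starting with $S\cap P$ and repeatedly deleting
  an argument that the current set does not defend. Let $E(S)$ consist
  of $D(S)$ and all arguments of $S\cap Q$ that $D(S)$ does not attack.

  The set $E(S)$ is conflict-free, because $D(S)$ attacks all its
  present attackers. An argument of $(S\cap Q)\setminus E(S)$ is
  attacked by $D(S)$. An argument of $(S\cap P)\setminus D(S)$ is not
  defended by $D(S)$, since it could otherwise be added to $D(S)$. So it
  has an attacker in $E(S)\cap Q$. Hence $E(S)$ is stable in $F[S]$.

  \begin{CLM}\label{clm:unate}
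    Every function $f_x$ is unate.
  \end{CLM}
  If $y\in P$, then $y$ attacks no argument of $P$. So $D(S)$ remains
  admissible in $F[S\cup\{y\}]$, and $D(S)\subseteq D(S\cup\{y\})$. If
  $y\in Q$, then $D(S\cup\{y\})$ is admissible in $F[S]$, and
  $D(S\cup\{y\})\subseteq D(S)$. Thus $f_x$ is non-decreasing in the
  arguments on the side of $x$ and non-increasing in those on the other
  side. This proves the claim.

  We finish with the standard estimate for the influence of unate
  functions (see~\cite{ODonnell14}). Let $0<p<1$. The random variables
  $\chi_y:=(\mathbf 1_{y\in S_p}-p)/\sqrt{p(1-p)}$ are orthonormal and
  have mean $0$. By Claim~\ref{clm:unate},
  $|\Ex[f_x\chi_y]|=\sqrt{p(1-p)}\,\Pr[\,y\text{ is pivotal for }f_x\,]$.
  By Bessel's inequality, the squares of these numbers sum to at most
  $\operatorname{Var}(f_x)\le1/4$. The Cauchy--Schwarz inequality now
  gives
  \[
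    \int_0^1\Inf_p(f_x)\,dp\le
    \int_0^1\frac{\sqrt n}{2\sqrt{p(1-p)}}\,dp=\frac\pi2\sqrt n ,
  \]
  and the theorem follows from Lemma~\ref{lem:average}.
\end{proof}

For forests we obtain the following stronger bound.

\begin{THE}\label{the:tree-upper}
  Let $\sigma\in\{\COM,\PRF,\SEM,\STB\}$ and let $F$ be a forest with
  $n\ge3$ arguments. Then $\ard_\sigma(F)=O(n^\gamma\log\log n)$, where
  $\gamma=\log_2(\sqrt5-1)$.
\end{THE}

The proof rests on Boppana's two-variable inequality for the binary
entropy function $H(a)=-a\ln a-(1-a)\ln(1-a)$. Its original proof was
computer-assisted, as noted in~\cite{Boppana23}.

\begin{PRO}[\cite{Boppana89}, see also \cite{DubinerZwick97}]\label{pro:boppana}
  Let $\beta=1/(1-\gamma)=1/\log_2\frac{1+\sqrt5}2$. For all
  $a,b\in[0,1]$,
  \[
    \bigl(bH(a)\bigr)^\beta+\bigl(aH(b)\bigr)^\beta\le H(ab)^\beta .
  \]
\end{PRO}

\begin{proof}[Proof of Theorem~\ref{the:tree-upper}]
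  Let $F'$ arise from $F$ by deleting one attack from each pair of
  mutual attacks. Then $F'$ is acyclic and has the same conflict-free
  sets as $F$. So the unique stable extension of $F'[S]$ is stable in
  $F[S]$, and we take it as $E(S)$. In $F'$ there is at most one
  directed path from one argument to another. Hence, by unfolding
  rule~\eqref{eq:rule}, we can write $f_x$ as a formula over $\wedge$
  and $\neg$ in which every variable occurs at most once.

  Let $0<p<1$. We show that every such formula $f$ with $k$ variables
  satisfies
  \[
    H(p)\Inf_p(f)\le k^\gamma H(\Pr[f=1]).
  \]
  This is the induction used for amplification
  in~\cite{Boppana89,DubinerZwick97}, carried out for the total
  influence. For a single variable equality holds, and a negation
  changes neither side. Let $f=g\wedge g'$, where $g$ and $g'$ have
  $k_1$ and $k_2$ variables and are true with probabilities $a$ and $b$.
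  Their variables are disjoint, so $\Pr[f=1]=ab$ and
  $\Inf_p(f)=b\Inf_p(g)+a\Inf_p(g')$. By induction, H\"older's
  inequality, and Proposition~\ref{pro:boppana},
  \[
    H(p)\Inf_p(f)\le k_1^\gamma\,bH(a)+k_2^\gamma\,aH(b)
    \le(k_1+k_2)^\gamma H(ab).
  \]

  In particular, $\Inf_p(f_x)\le n^\gamma/H(p)$. We use this bound for
  $1/n\le p\le1-1/n$ and the trivial bound $n$ elsewhere. Since
  $H(1-p)=H(p)\ge p\ln(1/p)$, we obtain
  \[
    \int_0^1\Inf_p(f_x)\,dp\le
    2+2n^\gamma\int_{1/n}^{1/2}\frac{dp}{p\ln(1/p)}
    =O(n^\gamma\log\log n).
  \]
  Lemma~\ref{lem:average} completes the proof.
\end{proof}

Finally, we show that degree $3$ is necessary for the lower bounds of
the previous section.

\begin{THE}\label{the:two}
  Let $\sigma\in\{\COM,\PRF,\SEM,\STB\}$ and let $F$ be an AF with
  $n\ge2$ arguments and maximum degree at most $2$. If $\sigma=\STB$,
  assume that every $F[S]$ has a stable extension. Then
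  $\ard_\sigma(F)=O(\log n)$. If $F$ is a directed path, then
  $\ard_\sigma(F)=\Theta(\log n)$.
\end{THE}
\begin{proof}
  We fix a $\sigma$-extension for every connected induced subframework
  of $F$. Let $E(S)$ be the union of the extensions fixed for the
  connected components of $F[S]$. For each of the four semantics this
  is a selector. The arrival of $y$ changes $E(S)$ only inside the
  component of $y$. The expected size of this component in
  $F[S_p\cup\{y\}]$ is at most $1+2\sum_{d=1}^np^d$, and the integral
  of this expression over $[0,1]$ is $O(\log n)$. The upper bound
  follows from Lemma~\ref{lem:average} by summing over $y$.

  Now let $F$ be the path $y_1\to\dots\to y_n$. Let $a_i(p)$ be the
  probability that $y_i$ has no accepted attacker. Two consecutive
  arguments are never both accepted, so $a_i+a_{i+1}\ge1$. The argument
  $y_i$ is pivotal for $f_{y_{i+d}}$ if it has no accepted attacker and
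  $y_{i+1},\dots,y_{i+d}$ are present. This has probability
  $a_i(p)p^d$. Summing over $1\le i\le n/2$ and $0\le d\le n/2$, we
  obtain from Lemma~\ref{lem:average} that
  \[
    \ard_\sigma(F)\ge\frac{\lfloor n/4\rfloor}{n}
    \sum_{d=0}^{\lfloor n/2\rfloor}\frac1{d+1}=\Omega(\log n).\qedhere
  \]
\end{proof}

Theorems~\ref{the:lower}--\ref{the:two} together give all entries of
Figure~\ref{fig:results}.

\section{Concluding Remarks}

We asked how large the parameter of the \textsc{Repair} problem is when
arguments arrive in random order. For the worst frameworks of a class
the answer is the same under the complete, preferred, semi-stable, and
stable semantics, provided that the required extensions exist. It is
$\Theta(n)$ in general, $\Theta(\sqrt n)$ for bipartite frameworks, and
$n^{\gamma\pm o(1)}$ for forests. For forests it remains open whether
the order is exactly $n^\gamma$.

These results complement those of Kim, Ordyniak, and
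Szeider~\cite{KOS14}. Under the complete and stable semantics, a bound
on the degree makes a small repair easy to find when there is one.
However, from degree $3$ on it improves none of the growth rates in
Figure~\ref{fig:results}. These rates are reduced by excluding odd
cycles, or all cycles, from the underlying graph. Excluding directed
cycles has no such effect.

The selector of Theorem~\ref{the:bip-upper} consistently favours one
party, and it need not move to a closest extension. This suggests a
further question about minimal change. Suppose that after every arrival
in a bipartite framework we solve \textsc{Repair} optimally for the
stable semantics. Is the expected distance per arrival still
$O(\sqrt n)$, or can a sequence of minimal repairs be substantially
more expensive?

\end{document}
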